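# The Cost of a Truncated Step: Tight Lower Bounds for Parameter-free Learning with Truncated Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that use truncated linear models shorten an update to a fraction $h$ of its length when it would pass the minimum of the model. Chen, Cutkosky and Orabona (2022) gave a parameter-free algorithm in whose regret bound such a round has weight $2h-h^2$. We prove that this weight cannot be lowered at any value of $h$. For a prescribed sequence of fractions, we build losses on which their algorithm uses essentially those fractions and *every* learner pays the square root of the total weight, with leading constant one.

We then answer their question about the theory of CODE, a coin-betting method that gives such a round the smaller weight $h$. For each large horizon, there is a distribution over three convex Lipschitz losses in the plane on which CODE, started at the unique minimizer, ends with *constant* error. Finally, we find the exact error exponent of CODE for a general weight function. The exponent is optimal if and only if the weight is at least $2h-h^2$ everywhere.

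## 1 Introduction

Our setting is unconstrained Online Convex Optimization (OCO). In round $t=1,\dots,T$, a learner chooses $w_t\in\mathbb R^d$ and then pays $\ell_t(w_t)$, where $\ell_t$ is convex. Its performance against a competitor $u\in\mathbb R^d$ is measured by
$$
\operatorname{Regret}_T(u)\triangleq\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).
$$
Parameter-free algorithms keep this quantity bounded at $u=0$ and almost linear in $\|u\|$ elsewhere, with no learning rate to tune.

When the losses are nonnegative, their linear approximations can be cut off at zero (Asi and Duchi, 2019). The learner then updates with $g_t^+=h_tg_t$ in place of the subgradient $g_t$, where the *ratio* $h_t\in[0,1]$ stops the step at the minimum of the model. Chen, Cutkosky and Orabona (2022), henceforth CCO, brought this idea to parameter-free learning. Their algorithm, Implicit Coin, guarantees
$$
\operatorname{Regret}_T(u)=\tilde O\big(1+\|u\|+\|u\|\sqrt{V_T}\big),\qquad V_T\triangleq\sum_{t=1}^T(2h_t-h_t^2)\|g_t\|^2. \tag{1}
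$$
We call $V_T$ the *implicit variance*.

There are two reasons to hope for a smaller variance. First, the algorithm moves along $g_t^+$, which suggests the weight $h^2$. Second, the CODE algorithm (Chen, Langford and Orabona, 2022) uses the weight $h$ and does well in experiments. CCO leave its theoretical properties as an open question.

We show that $2h-h^2$ is the right weight, in three senses.

- **No learner can improve it** (Theorem 1). At every level of truncation, regret $(1-o(1))\|u\|\sqrt{V_T}$ is unavoidable. A bound with $\sum_t\|g_t^+\|^2$ in place of $V_T$ fails by a polynomial factor.
- **CODE has no worst-case convergence rate** (Theorem 3). On i.i.d. losses in $\mathbb R^2$, its error can be $\Omega(1)$ while the expected error of Implicit Coin is at most $1/T$.
- **It is an exact threshold** (Theorem 4). If CODE is run with a weight $\varphi(h)$, its worst-case stochastic error is $T^{\kappa/2-1+o(1)}$, where $\kappa=\sup_h(2h-h^2)/\varphi(h)$.

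Sections 2 and 3 cover earlier work and background. Section 4 explains why the usual lower bounds do not apply. Sections 5, 6 and 7 present the three results, and the appendices contain the full proofs.

## 2 Related work

**Lower Bounds in OCO.** Abernethy et al. (2008) found the minimax regret on a ball using gradients orthogonal to the past, a device that we borrow. Streeter and McMahan (2012) showed that constant regret at the origin costs a further logarithmic factor under the square root. Both arguments use linear losses, so they concern (1) only when every $h_t$ is $1$. We know of no earlier lower bound for smaller ratios.

**Truncated Linear Models and Implicit Updates.** Asi and Duchi (2019) introduced truncated models in their aProx method. The summand of $V_T$ equals $\|g_t\|^2-\|g_t-g_t^+\|^2$, which appears in the analysis of implicit updates by McMahan (2010). Chen and Orabona (2023a) extended aProx to Follow-The-Regularized-Leader. They later covered the importance weight aware updates of Karampatziakis and Langford (2011) in the same framework (Chen and Orabona, 2023b). These results are upper bounds.

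**CODE and the Bias of Truncated Steps.** CODE runs the coin-betting algorithm of Orabona and Pál (2016) in continuous time on each truncated model. Chen and Orabona (2023a) remark that it does not seem to have a regret guarantee. To our knowledge, neither a rate nor a counterexample was known in the stochastic setting for which it was designed.

It is known that step sizes depending on the current sample create a bias. Orvieto et al. (2022) show that a stochastic Polyak step with a vanishing multiplier can converge to the wrong point; see also Orabona and D'Orazio (2025). In aProx, a small step size makes this bias harmless. In our example, the bias inflates the wealth of CODE and so prevents its effective step size from becoming small.

## 3 Preliminary

**Truncated Linear Models.** Every loss is convex and $1$-Lipschitz on $\mathbb R^d$, with infimum $0$. Write $[a]_+=\max(a,0)$. For $g_t\in\partial\ell_t(w_t)$, the truncated model is
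$$
\hat\ell_t(w)=[\ell_t(w_t)+\langle g_t,w-w_t\rangle]_+ .
$$
Its *corner* is the set where the expression in brackets vanishes.

**aProx.** With step size $\eta$, set $w_1=0$ and $w_{t+1}=w_t-\eta h_tg_t$, where $h_t=\min\{1,\ell_t(w_t)/(\eta\|g_t\|^2)\}$, and $h_t=0$ if $g_t=0$. The regret of round $t$ is at most
$$
(1-h_t)\ell_t(w_t)+h_t\langle g_t,w_t-u\rangle=\eta h_t(1-h_t)\|g_t\|^2+h_t\langle g_t,w_t-u\rangle .
$$
Expanding $\|w_{t+1}-u\|^2$ and summing gives the standard implicit bound
$$
\operatorname{Regret}_T(u)\le\frac{\|u\|^2}{2\eta}+\frac\eta2V_T. \tag{2}
$$

**Implicit Coin.** We use this name for both Algorithm 1 and Algorithm 2 of CCO, and need only the following description. The prediction $w_t$ is a positive multiple of a vector $\beta_t$, with $\beta_1=0$. As long as these vectors have norm below $3/8$, they obey
$$
\beta_{t+1}=\beta_t-\frac{h_tg_t+\mu_t\beta_t}{S_{t-1}},\qquad \mu_t=2(2h_t-h_t^2)\|g_t\|^2,\qquad S_t=S_{t-1}+\mu_t. \tag{3}
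$$
Here $S_0=3$ in Algorithm 1 and $S_0=18$ in Algorithm 2. The ratio is $1$ if this does not overshoot the corner. Otherwise, it is chosen to put $w_{t+1}$ on the corner. The regret at the origin is at most $1$.

**CODE with a Clock.** A *clock* is a nondecreasing Lipschitz function $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(h)\ge h$.

> **Algorithm CODE($\varphi$).** Initialize $\theta_0=0$ and $H_0=W_0=1$. For $t=1,\dots,T$:
> 1. Predict $w_t=W_{t-1}\theta_{t-1}/H_{t-1}$. Receive $\ell_t(w_t)$ and $g_t$.
> 2. For $s\in[0,1]$, define
> $$\theta(s)=\theta_{t-1}-sg_t,\quad H(s)=H_{t-1}+\varphi(s),\quad W(s)=W_{t-1}\exp\Big(-\int_0^s\frac{\langle g_t,\theta(s')\rangle}{H(s')}\,ds'\Big).$$
> 3. Let $h_t$ be the first $s$ with $\hat\ell_t\big(W(s)\theta(s)/H(s)\big)=0$, or $1$ if there is none.
> 4. Set $(\theta_t,H_t,W_t)=(\theta(h_t),H(h_t),W(h_t))$.

For $\varphi(h)=h$, evaluating the integral gives the update of Chen, Langford and Orabona (2022), applied to the sampled loss. We call this case CODE.

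Along the whole trajectory we have $\|\theta\|\le H-1$, so $\ln W$ changes by at most $1$ per round. Differentiating $\|\theta\|^2/(2H)$ gives
$$
\ln W=\frac{\|\theta\|^2}{2H}+\int\frac{\|\theta\|^2}{2H^2}\,dH, \tag{4}
$$
where the integral runs over the trajectory so far.

**A Maximal Inequality.** We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds. Let $X_t$ be a square-integrable martingale started at $0$, and let $b_t>0$ be deterministic and nondecreasing. The Hájek–Rényi–Chow inequality (Chow, 1960) states that
$$
\Pr\Big(\max_{t\le T}\frac{|X_t|}{b_t}\ge K\Big)\le\frac1{K^2}\sum_{t\le T}\frac{\mathbb E(X_t-X_{t-1})^2}{b_t^2}. \tag{5}
$$

## 4 Difficulties in Proving Lower Bounds with Truncated Models

The ratios in (1) are produced by the algorithm. A learner that ignores truncation always uses $h_t=1$, so it cannot distinguish between the weights $h^2$, $h$ and $2h-h^2$. A meaningful lower bound must therefore fix whose ratios are used. We take as *reference algorithms* Implicit Coin, aProx with any fixed step size, and CODE($\varphi$) with any fixed clock. The learner whose regret we bound remains arbitrary.

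The ratios also depend on scale. In aProx, halving $\eta$ at a given iterate doubles a small ratio, and the effective step size of a coin-betting algorithm changes with its wealth. One can force small ratios by making the losses tiny, but then the regret is tiny too.

We avoid this problem with hinges whose corner passes through the origin. If the prediction is a positive multiple of $-\sum_i g_i^+$, the ratio on such a hinge does not depend on the multiple. The origin pays nothing on these hinges, so we mix in rare untruncated losses to give the competitor an advantage.

## 5 Optimality of the Implicit Variance

**Pushes and Cuts.** Fix integers $64\le m<T$ and target ratios $\bar h_{m+1},\dots,\bar h_T\in(0,1-1/m]$. For $t\ge m$, put
$$
v_t=m+\sum_{m<i\le t}(2\bar h_i-\bar h_i^2),\qquad v=v_T .
$$
Let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$, let $\sigma_t$ be independent uniform signs, and let $M$ be a large number chosen in Appendix A. We generate the losses together with vectors $\theta_t$, starting from $\theta_0=0$. Write $r_t=\|\theta_t\|$.

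For $t\le m$, set $g_t=\sigma_te_t$, $\ell_t(w)=[M+\langle g_t,w\rangle]_+$ and $\theta_t=\theta_{t-1}-g_t$.

For $t>m$, let $n_t=\theta_{t-1}/r_{t-1}$ and $\alpha_t=\bar h_t/r_{t-1}$.

- With probability $\alpha_t/(1+\alpha_t)$, the round is a *push*:
$$g_t=-n_t,\qquad \ell_t(w)=[M+\langle g_t,w\rangle]_+,\qquad \theta_t=\theta_{t-1}-g_t.$$
- Otherwise, it is a *cut*:
$$g_t=\alpha_tn_t+\sqrt{1-\alpha_t^2}\,\sigma_te_t,\qquad \ell_t(w)=[\langle g_t,w\rangle]_+,\qquad \theta_t=\theta_{t-1}-\bar h_tg_t.$$

If $r_t^2\notin[v_t/2,2v_t]$ after some round $t>m$, the construction *stops*: all later losses are zero and $\theta$ is frozen. Let $J$ consist of the first $m$ rounds and the pushes. The losses do not depend on the learner's predictions.

**Theorem 1.** *Let $U>0$ and $u=U\theta_T/r_T$. For $M$ large enough, the following hold.*

*(a) $\mathbb E|J|\le m+4\sqrt v$. Each reference algorithm has $h_t=1$ on $J$. On every other round with a nonzero loss, aProx and CODE($\varphi$) have $h_t=\bar h_t$, and Implicit Coin has $|h_t-\bar h_t|\le3\bar h_t/m$.*

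*(b) Every learner, even one that knows the construction and observes each loss in full after predicting, satisfies*
$$
\mathbb E\operatorname{Regret}_T(u)\ge(1-Cm^{-1/8})\,U\sqrt v,
$$
*where $C$ is an absolute constant.*

*Proof sketch.* The vectors $g_t$ have conditional mean zero, so no learner beats the origin in expectation. A cut lowers $r_t^2$ by $\bar h_t^2$, while pushes raise it by about $2\bar h_t$ per round on average. Hence $r_T^2\approx v$. The vector $\theta_T$ lies on the corner of every cut, and it follows that $u$ beats the origin by exactly $Ur_T$. Appendix A has the full proof.

**Comparison with the Upper Bounds.** By (2) and part (a), aProx with $\eta=U/\sqrt v$ has expected regret at most $U(\sqrt v+2)$ on these losses. The leading constant in part (b) is therefore exact as $m\to\infty$. Bound (1) is optimal on them up to logarithmic factors.

**Corollary 2.** *Let $h_t$ and $g_t$ be generated by a fixed reference algorithm.*

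*(a) Let $\psi:[0,1]\to[0,\infty)$ be continuous. Suppose that some learner guarantees*
$$
\operatorname{Regret}_T(u)\le\Big(\sum_t\psi(h_t)\|g_t\|^2\Big)^{1/2}+o(\sqrt T)
$$
*uniformly over dimensions, loss sequences and unit vectors $u$. Then $\psi(h)\ge2h-h^2$ for all $h$.*

*(b) There are random losses with $\mathbb E\sum_t\|g_t^+\|^2=O(T^{1/3})$ on which every learner has expected regret $\Omega(T^{1/3})$ against the unit ball.*

*Proof.* For (a), take $\bar h_t=h\in(0,1)$ and $m=\lceil\sqrt T\rceil$. By Theorem 1(a) and Jensen's inequality, the expected guarantee is at most $\sqrt{T\psi(h)}+o(\sqrt T)$. Compare this with Theorem 1(b). The endpoints follow by continuity.

For (b), take $\bar h_t=T^{-1/3}$ and $m=\lceil T^{1/3}\rceil$. Then $v=(2+o(1))T^{2/3}$ and $\mathbb E\sum_t\|g_t^+\|^2\le\mathbb E|J|+2T^{1/3}$. ∎

Part (b) shows that putting $\sum_t\|g_t^+\|^2$ in (1) would understate the regret by a factor of $T^{1/6}$, up to logarithms.

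## 6 A Planar Example on which CODE Fails

For small $h$, the weight used by CODE is about half of $2h-h^2$. This factor of two destroys its convergence rate, even on i.i.d. data in the plane.

**Theorem 3.** *There are absolute constants $c,C,T_0>0$ with the following property. For all $T\ge T_0$ and $\gamma\in[T^{-1/6},1]$, there is a distribution over three losses on $\mathbb R^2$ such that:*

- *each loss satisfies $\ell(0)\le C\gamma^3\sqrt T$;*
- *the origin is the unique minimizer of $F=\mathbb E\ell$;*
- *with probability at least $0.99$, CODE run on i.i.d. samples satisfies*
$$F(w)-F(0)\ge c\gamma^2$$
*for $w=\frac1T\sum_{t=1}^Tw_t$ and for every $w=w_t$ with $T/2<t\le T$.*

With $\gamma=1$, the error is constant. With $\gamma=T^{-1/6}$, all losses are $O(1)$ at the origin and the error is still $\Omega(T^{-1/3})$. In contrast, the average iterate of Implicit Coin has expected error at most $1/T$ here, because its regret at the origin is at most $1$.

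**The Three Losses.** Write $w=(x,y)$. For a small constant $c_0$ and a large constant $B$, set
$$
\alpha=\frac{c_0}{\sqrt T},\qquad p=\frac{\alpha}{\alpha+\gamma},\qquad Y=\frac{B\gamma^3}{\alpha},\qquad a_\pm=\big(\alpha,\pm\sqrt{1-\alpha^2}\big).
$$
The two cuts are $|\langle a_+,w\rangle|$ and $|\langle a_-,w\rangle|$, each with probability $(1-p)/2$. The push has probability $p$ and is the Huber loss $\operatorname{hub}(\gamma x-Y)$, where
$$
\operatorname{hub}(z)=\begin{cases}z^2/(2Y),&|z|\le Y,\\ |z|-Y/2,&|z|>Y.\end{cases}
$$

*Proof sketch.* The pushes make $\|\theta_t\|\approx\alpha t$. The cuts project $\theta$ back and forth between two nearly parallel lines, the familiar zigzag of the relaxation method (Motzkin and Schoenberg, 1954). They barely shorten $\theta$, and their average ratio is about $\alpha^2t$. Thus $H_t\approx(\alpha t)^2/2\approx\|\theta_t\|^2/2$.

By (4), the wealth now grows in proportion to $H$. The effective step size $W/H$ stalls at order $\gamma^2$, and the iterates drift to distance of order $\gamma^2\sqrt T$ from the minimizer. Appendix B has the full proof.

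## 7 Exact Exponents through a Change of Clock

We now determine which clocks repair CODE. Consider random losses such that the functions $F_t=\mathbb E_{t-1}\ell_t$ are finite and are all minimized at one fixed point $u$. Define the cumulative excess risk
$$
\mathcal E_T\triangleq\sum_{t=1}^T\big(F_t(w_t)-F_t(u)\big).
$$
This setting includes i.i.d. losses, for which $\mathcal E_T/T$ bounds the error of the average iterate. For a clock $\varphi$, let
$$
\kappa\triangleq\sup_{0<h\le1}\frac{2h-h^2}{\varphi(h)}\in[1,2].
$$

**Theorem 4.** *Run CODE($\varphi$) in this setting.*

*(a) Let $U=1+\|u\|$, $L=\ln(UT)$ and $\delta\in(0,1)$. There is a constant $C$, depending only on the Lipschitz constant of $\varphi$, such that if $L\ge C/\delta$, then with probability at least $1-\delta$,*
$$
\mathcal E_T\le U\,T^{\kappa/2}\exp\big(C\sqrt{L/\delta}\big).
$$

*(b) For every $\epsilon>0$, there are problems, one for each $T$, with $u=0$ and $\Pr(\mathcal E_T\ge T^{\kappa/2-\epsilon})\to1$.*

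*In particular, the worst-case exponent is $1/2$ if and only if $\varphi(h)\ge2h-h^2$ for all $h$.*

*Proof sketch.* For (a), we follow $\ln(W-\langle\theta,u\rangle)$ while $W$ is much larger than $U\sqrt H$. Up to error terms, its drift is at most $(2h-h^2)/(2H)$, and these terms sum to about $\frac\kappa2\ln H$. Identity (4) controls the errors and the fluctuations. A bound on the wealth then gives a bound on $\mathcal E_T$.

For (b), the losses of Section 5 hold $\|\theta\|^2/H$ near $\kappa$, so (4) forces the wealth up to about $T^{\kappa/2}$. Appendix C has the full proof.

**A Repaired CODE.** The clock $\varphi(h)=2h-h^2$ gives error $T^{-1/2+o(1)}$, with almost linear dependence on $\|u\|$. The integrand that defines $W(s)$ is rational, so the wealth still has a closed form. This repair is limited to stochastic losses, as the next observation shows.

**Proposition 5.** *For every clock, there are deterministic losses on $\mathbb R$ on which CODE($\varphi$) has $\operatorname{Regret}_T(0)=e^{(1-o(1))T}$.*

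*Proof.* Use $[M-w]_+$ for $T-1$ rounds and then $[M+w]_+$, with $M$ so large that no corner is reached. For $t<T$, we have $\theta_t=t$ and $H_t=t+1$. Hence $\ln(W_t/W_{t-1})\to1$ and $w_{t+1}/w_t\to e$. The regret is
$$
w_T-\sum_{t<T}w_t=\Big(1-\frac1{e-1}+o(1)\Big)w_T. \qquad ∎
$$

## 8 Conclusion

The weight $2h-h^2$ in the bound of CCO is optimal at every level of truncation, and it is the smallest clock that gives CODE the optimal stochastic exponent. With its original clock, CODE has no worst-case rate.

Theorem 1 uses dimension $T$ and does not address the logarithmic factors in (1) or the coordinate-wise algorithm of CCO. The distribution in Theorem 3 depends on $T$, so it does not rule out asymptotic convergence on a fixed distribution. The losses in Theorem 4(b) are not i.i.d., and the exact i.i.d. exponent for clocks with $1<\kappa<2$ remains open.

## Appendix A. Proof of Theorem 1

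Until the construction stops, $r_{t-1}^2\ge v_{t-1}/2\ge32$ for $t>m$. Hence $\alpha_t<1$, each $g_t$ is a unit vector, and $r_T>0$. Let $P_t$ be the number of pushes up to round $t$. We need two lemmas.

**Lemma 6.** *We have $\mathbb EP_T\le4\sqrt v$. With probability at least $1-Cm^{-1/4}$, the construction does not stop and, for all $m\le t\le T$,*
$$
|r_t^2-v_t|\le m^{-1/8}v_t,\qquad P_t\le m^{-1/8}v_t .
$$

*Proof.* Put $\epsilon=m^{-1/8}$ and $\Delta_t=v_t-v_{t-1}\ge\bar h_t$. Comparison with integrals gives
$$
\sum_{t>m}\Delta_tv_t^{-1/2}\le2\sqrt v,\qquad \sum_{t>m}\Delta_tv_t^{-3/2}\le2/\sqrt m .
$$
The conditional probability of a push in round $t$ is at most $2\Delta_t/\sqrt{v_t}$. This proves the first claim. It also gives
$$
\mathbb E\max_t\frac{P_t}{v_t}\le\mathbb E\sum_{\text{pushes }t}\frac1{v_t}\le\frac4{\sqrt m}.
$$
By Markov's inequality, $P_t\le\epsilon v_t/4$ for all $t$, except with probability $16m^{-3/8}$.

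For $t\ge m$, define
$$
X_t=r_t^2-v_t-\sum_{\text{pushes }i\le t}(1-\bar h_i)^2,
$$
and freeze it when the construction stops. We have $X_m=0$. A push adds $2r_{t-1}+1$ to $r^2$, and a cut subtracts $\bar h_t^2$. The increment of $X$ is therefore $2r_{t-1}$ on a push and $-2\bar h_t$ on a cut. Its conditional mean is zero, and its conditional variance is $4r_{t-1}\bar h_t\le4\sqrt{2v_t}\,\Delta_t$.

By (5) with $b_t=v_t$, we have $|X_t|\le\epsilon v_t/4$ for all $t$, except with probability $C\epsilon^{-2}m^{-1/2}=Cm^{-1/4}$. When both bounds hold, $|r_t^2-v_t|\le\epsilon v_t/2$ up to and including the stopping round. Thus no stop occurs. ∎

**Lemma 7.** *Run Implicit Coin with subgradient $g_t$ and $h_t=1$ imposed on $J$. Then $w_{t+1}$ is a positive multiple of $\theta_t$ for all $t$, and $|h_t-\bar h_t|\le3\bar h_t/m$ on every cut.*

*Proof.* For $t\le m$ we have $\mu_t=2$, and (3) gives $\beta_{t+1}=\theta_t/S_{t-1}$. Its norm is at most $\sqrt t/(2t+1)\le1/3$.

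For $t>m$, put $\nu_t=\mu_t/S_{t-1}\le1/m$. Since $\nu_t^2\le4(1/S_{t-1}-1/S_t)$, we have $\sum_{t>m}\nu_t^2\le2/m$. We show by induction, up to the stopping round, that $\|\beta_{t+1}\|<3/8$ and
$$
S_t\beta_{t+1}=\rho_t\theta_t,\qquad\text{where}\qquad \prod_{m<i\le t}(1-\nu_i^2)\le\rho_t\le1+\frac1m .
$$
This holds at $t=m$ with $\rho_m=1+2/S_{m-1}$. For the inductive step, (3) reads
$$
S_t\beta_{t+1}=(1+\nu_t)\big[(1-\nu_t)\rho_{t-1}\theta_{t-1}-h_tg_t\big].
$$

On a push, the right side is $\rho_t\theta_t$, where $\rho_t$ is a convex combination of $(1-\nu_t^2)\rho_{t-1}$ and $1+\nu_t$.

On a cut, $\langle g_t,\theta_{t-1}\rangle=\bar h_t>0$, so the observed subgradient is $g_t$. For a trial ratio $h$, the sign of $\langle g_t,w_{t+1}\rangle$ is that of
$$
\Big(1-\frac{2(2h-h^2)}{S_{t-1}}\Big)\rho_{t-1}\bar h_t-h .
$$
This expression is strictly decreasing on $[0,1]$. It is positive at $0$, and it is negative at $1$ because $\rho_{t-1}\bar h_t<1$. The algorithm takes its unique root, which satisfies $h_t=(1-\nu_t)\rho_{t-1}\bar h_t$. This gives $\rho_t=(1-\nu_t^2)\rho_{t-1}$ and $1-3/m\le h_t/\bar h_t\le1+1/m$.

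In both cases, $S_t\ge2\sum_{i\le t}h_i\ge(1-3/m)v_t$ and $r_t\le\sqrt{2v_{t-1}}+1\le2\sqrt{v_t}$. Hence
$$
\|\beta_{t+1}\|\le\frac{2(1+1/m)}{(1-3/m)\sqrt m}<\frac38 .
$$
After a stop, the subgradients are zero and $\beta$ does not change. ∎

*Proof of Theorem 1.* Run each reference algorithm with subgradient $g_t$ and $h_t=1$ imposed on $J$. By induction, aProx and CODE($\varphi$) predict a positive multiple of $\theta_{t-1}$ in round $t$. On a cut, they reach the corner exactly when $\langle g_t,\theta_{t-1}-hg_t\rangle=0$, that is, at $h=\bar h_t$. Lemma 7 covers Implicit Coin.

These runs give finitely many bounded trajectories, none of which depends on $M$. Choose $M$ larger than $U$ and larger than the norm of every point on them. The imposed choices are then the ones that the algorithms make. Together with Lemma 6, this proves (a).

For (b), every loss satisfies $\ell_t(w)-\ell_t(0)\ge\langle g_t,w\rangle$, with $g_t=0$ after a stop. Also, $\mathbb E_{t-1}g_t=0$. Thus every learner has $\mathbb E\operatorname{Regret}_T(0)\ge0$.

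If $t$ is a cut, then $\langle g_t,\theta_t\rangle=0$. For $i>t$, the vector $\theta_i$ is a linear combination of $\theta_{i-1}$ and $e_i$, and $e_i\perp g_t$. Therefore $\langle g_t,u\rangle=0$ and $\ell_t(u)=\ell_t(0)=0$. It follows that
$$
\sum_t\big(\ell_t(0)-\ell_t(u)\big)=-\sum_{t\in J}\langle g_t,u\rangle=\langle\theta_T,u\rangle=Ur_T .
$$
So $\mathbb E\operatorname{Regret}_T(u)\ge U\,\mathbb Er_T$, and Lemma 6 gives the stated bound. ∎

## Appendix B. Proof of Theorem 3

Let $\lambda=p\gamma=(1-p)\alpha$. Since $\alpha\le\gamma$, we have $\alpha/2\le\lambda\le\alpha$. The mean loss is
$$
F(x,y)=(1-p)\max\big\{\alpha|x|,\sqrt{1-\alpha^2}\,|y|\big\}+p\operatorname{hub}(\gamma x-Y).
$$
Expanding the square gives
$$
F(x,y)-F(0)\ge\frac{\lambda\gamma x^2}{2Y}\qquad\text{for }0\le\gamma x\le Y. \tag{6}
$$
Also, $F(x,y)>F(0)$ when $x\le0$ and $(x,y)\ne0$. By convexity, the origin is the unique minimizer.

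We use the following notation:

- $N_t$ is the number of pushes up to round $t$;
- $A_t$ is the sum of the ratios of the cuts up to round $t$;
- $q_t$ and $x_t$ are the first coordinates of $\theta_t$ and $w_t$;
- $z_t=1/\gamma+\lambda t$ and $\varepsilon_t=(\gamma z_t)^{-1/3}+\alpha z_t$.

The constants are chosen in the order $c_0$, $B$, $T_0$. For large $T$, we have $\alpha z_T\le2c_0^2$. We require $2c_0^2\le1/62$, and we will decrease $c_0$ once more below.

Define $\hat h_t=\min\{|\langle a_\pm,\theta_{t-1}\rangle|,\,2\alpha\gamma N_{t-1}\}$ on a cut with vector $a_\pm$, and $\hat h_t=0$ on a push.

**Lemma 8.** *With probability at least $0.99$, for all $t\le T$,*
$$
|\gamma N_t-\lambda t|\le30z_t^{2/3},\qquad \Big|\sum_{i\le t}(\hat h_i-\mathbb E_{i-1}\hat h_i)\Big|\le30z_t^{5/3}.
$$

*Proof.* The increments of the first martingale have second moment at most $p\gamma^2\le\lambda$. Those of the second have second moment at most
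$$
4\alpha^2\,\mathbb E(\gamma N_{t-1})^2\le4\alpha^2z_t^2\le8\lambda z_t .
$$
We have $\sum_{t\ge1}\lambda z_t^{-4/3}\le3$ and $\sum_{t\ge1}8\lambda z_t^{-7/3}\le6$. By (5), the total failure probability is at most $9/30^2$. ∎

From now on, we work on this event. In particular, $\gamma N_t\le31z_t$. Call round $t$ *regular* in either of these cases:

- it is a cut, $h_t=\langle a_\pm,\theta_{t-1}\rangle\ge0$, and $\theta_t=\theta_{t-1}-h_ta_\pm$;
- it is a push, $h_t=1$, and $\theta_t=\theta_{t-1}+(\gamma_t,0)$ with $(1-\alpha z_t)\gamma\le\gamma_t\le\gamma$.

A regular cut is an orthogonal projection, and $\langle a_+,a_-\rangle\le0$. Hence, if the first $t$ rounds are regular,
$$
\langle a_\pm,\theta_t\rangle\ge0,\qquad \|\theta_t\|\le\gamma N_t,\qquad \langle a_+,\theta_t\rangle+\langle a_-,\theta_t\rangle=2\alpha q_t\le2\alpha\gamma N_t\le1. \tag{7}
$$

**Lemma 9.** *For a small enough absolute constant $c_0$, there are positive constants $c_1,C_1,K$, independent of $B$, $\gamma$ and $T$, with the following property. If the first $t$ rounds are regular, then*
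$$
G_t\triangleq\gamma(N_t+1)\frac{W_t}{H_t}\le C_1\gamma^2z_t .
$$
*If also $\gamma z_t\ge K$, then $x_{t+1}\ge c_1\gamma^2z_t$.*

*Proof.* All implied constants are absolute. Let $i\le t$. By (7), we have $h_i=\hat h_i$ on cuts and $\mathbb E_{i-1}\hat h_i=\lambda q_{i-1}$. Moreover, $A_i\le62\alpha z_i\,i\le124z_i^2$. A cut lowers $q$ by $\alpha$ times its ratio, so
$$
(1-\alpha z_i)\gamma N_i-124\alpha z_i^2\le q_i\le\|\theta_i\|\le\gamma N_i .
$$
Both $1/\gamma$ and $z_i^{2/3}$ are at most $z_i\varepsilon_i$. Lemma 8 therefore gives
$$
q_i=z_i(1+O(\varepsilon_i)),\qquad \|\theta_i\|=z_i(1+O(\varepsilon_i)). \tag{8}
$$

Next, $A_i=\lambda\sum_{j<i}q_j+O(z_i^{5/3})$ by Lemma 8. The sequence $z_j\varepsilon_j$ is increasing, and
$$
\lambda\sum_{j<i}z_j=\tfrac12(z_i^2-\gamma^{-2}-\lambda^2i).
$$
Since $1+N_i\le32z_i/\gamma\le32z_i^2\varepsilon_i$, we obtain
$$
H_i=1+N_i+A_i=\tfrac12z_i^2\,(1+O(\varepsilon_i)). \tag{9}
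$$

Choose $c_0$ small and $K_0$ large so that the relative errors in (8) and (9) are at most $1/2$ whenever $\gamma z_i\ge K_0$. Since $\varepsilon_i\le2$, we always have $H_i=O(z_i^2)$. So there is a constant $K_1\ge1$ such that $\gamma^2H_i\ge K_1$ implies $\gamma z_i\ge K_0$. We split the trajectory at $\gamma^2H=K_1$.

*The part with $\gamma^2H\le K_1$.* During a push, $\|\theta\|$ grows at rate at most $\gamma$. During a cut, it does not grow. Thus $\|\theta\|\le\gamma H$, and each term of (4) is at most $K_1/2$. If $\gamma^2H_t\le K_1$, this gives
$$
G_t\le\gamma W_t\le e^{K_1}\gamma^2z_t .
$$

*The part with $\gamma^2H>K_1$.* Inside a round, $\|\theta\|$ and $H$ are within $1$ of their values at the end of the round. By (8) and (9), at every point of this part,
$$
\frac{\|\theta\|^2}{2H}=1+O\big((\gamma^2H)^{-1/6}+\alpha\sqrt H\big).
$$
The integral of the error against $dH/H$ is $O(1+\alpha\sqrt{H_t})=O(1)$. So if $\gamma^2H_t>K_1$, identity (4) gives $\ln W_t=\ln(\gamma^2H_t)+O(1)$, that is, $W_t/H_t=\Theta(\gamma^2)$. Hence $G_t=O(\gamma^2z_t)$ and $x_{t+1}=q_tW_t/H_t=\Theta(\gamma^2z_t)$.

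Finally, by (9), this second case applies whenever $\gamma z_t\ge K\triangleq\max\{K_0,3\sqrt{K_1}\}$. ∎

*Proof of Theorem 3.* Set $B=\max\{1,C_1\}$. We show by induction that every round is regular. Assume that the first $t-1$ rounds are.

Suppose that round $t$ is a cut. If $\langle a_\pm,\theta_{t-1}\rangle=0$, then $h_t=0$. Otherwise, (7) shows that the model is $[\langle a_\pm,w\rangle]_+$. Its corner is reached at $s=\langle a_\pm,\theta_{t-1}\rangle\le1$. The round is regular in both cases.

Suppose that round $t$ is a push. By (7) and Lemma 9, $0\le x_t\le G_{t-1}\le B\gamma^2z_t$, so $0\le\gamma x_t/Y\le\alpha z_t$. The gradient is $(-\gamma_t,0)$ with $\gamma_t=\gamma(1-\gamma x_t/Y)$, which lies in the required range. The corner of the model is at
$$
x=x_t+\frac{Y-\gamma x_t}{2\gamma}\ge\frac Y{2\gamma}.
$$
During the round, the first coordinate of the prediction is at most $eG_{t-1}\le e\alpha z_tY/\gamma<Y/(2\gamma)$. Hence $h_t=1$, and the round is regular.

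Now let $t>T/2$. For large $T$, we have $z_{t-1}\ge\lambda T/3$ and $\gamma z_{t-1}\ge c_0T^{1/3}/6\ge K$. Lemma 9 gives $x_t\ge c_1\gamma^2\lambda T/3$. All the $x_i$ lie in $[0,Y/\gamma]$, so their average lies in the same interval and is at least $c_1\gamma^2\lambda T/6$. By (6), each point in the statement satisfies
$$
F(w)-F(0)\ge\frac{\lambda\alpha}{2B\gamma^2}\Big(\frac{c_1\gamma^2\lambda T}{6}\Big)^2\ge\frac{c_1^2c_0^4}{576B}\,\gamma^2 .
$$
The largest loss at the origin is $Y/2=B\gamma^3\sqrt T/(2c_0)$. ∎

## Appendix C. Proof of Theorem 4

Let $\Lambda$ be the Lipschitz constant of $\varphi$. In this appendix, $C$ depends only on $\Lambda$ and may change from line to line.

Within one round, we drop the index. We write $(\theta,H,W)$ for the initial state and use primes for the final state. Put
$$
\eta=\frac WH,\qquad \zeta=\frac{\|\theta\|+1}{H}\in\Big[\frac1H,1\Big],\qquad \omega=\ln\frac{W'}W .
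$$
The prediction is $w=\eta\theta$.

**Lemma 10.** *In every round,*
$$
|\omega|\le h\zeta,\qquad W\omega\le-h\langle g,w\rangle+\tfrac12\eta h^2+\eta h\zeta .
$$
*Over the first $t$ rounds, $\sum h\zeta^2\le32(1+2\ln W_t)$ and $\sum h/H^2\le2$. Over rounds $j+1,\dots,t$,*
$$
\sum\frac hH\le\sum\frac{\varphi(h)}H\le1+\ln\frac{H_t}{H_j}.
$$

*Proof.* We have
$$
\omega=\int_0^h\frac{-\langle g,\theta\rangle+s\|g\|^2}{H+\varphi(s)}\,ds .
$$
The numerator has absolute value at most $\zeta H$, which gives the first bound. Replacing the denominator by $H$ changes the integral by at most $h\zeta/H$, which gives the second.

During the round, $\zeta\le4(\|\theta(s)\|+1)/H(s)$. Since $h\le\varphi(h)$, the term $h\zeta^2$ is at most $32\int(\|\theta\|^2+1)H^{-2}\,dH$ over that round. Now sum and use (4).

The other two sums telescope. Indeed, $H'\le2H$ implies
$$
\frac{\varphi(h)}{H^2}\le2\Big(\frac1H-\frac1{H'}\Big),\qquad \frac{\varphi(h)}H-\ln\frac{H'}H\le\frac{\varphi(h)^2}{2H^2}\le\frac1H-\frac1{H'}. \qquad ∎
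$$

**Lemma 11.** *There is a constant $C_2$, depending only on $\Lambda$, such that in every round*
$$
\ell(w)-\ell(u)\le\xi\triangleq h\langle g,w-u\rangle+\eta h(1-h)+C_2h\zeta(\eta+U).
$$

*Proof.* Let $R=\langle g,w-u\rangle$. The left side is at most $\min\{R,\ell(w)\}$. If $h=1$ or $R\le\eta h\|g\|^2$, then $R\le hR+\eta h(1-h)$ and we are done.

Otherwise, $h<1$ and $D\triangleq R-\eta h\|g\|^2>0$. The round ends on the corner, at $w'=\rho(w-\eta hg)$, where $\rho=e^\omega H/H'$. Therefore
$$
\ell(w)=\langle g,w-w'\rangle=\eta h\|g\|^2+(1-\rho)\big(D+\langle g,u\rangle\big).
$$
By Lemma 10, $|\ln\rho|\le h\zeta+\Lambda h/H$. This gives $|1-\rho|\le Ch\zeta$ and $1-\rho\le-\ln\rho\le h+\Lambda h/H$. Hence
$$
\ell(w)\le hR+\eta h(1-h)\|g\|^2+\Lambda hD/H+Ch\zeta U .
$$
To finish, note that $D/H\le(\eta\|\theta\|+U)/H\le\zeta(\eta+U)$. ∎

*Proof of Theorem 4(a).* The two lemmas give
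$$
W\omega+h\langle g,u\rangle\le-\xi+\tfrac12\eta(2h-h^2)+Ch\zeta(\eta+U). \tag{10}
$$
Since $\|w\|+\eta=\zeta W$, we also have
$$
|\xi|\le Ch(\zeta W+U),\qquad \mathbb E_{t-1}\xi_t\ge F_t(w_t)-F_t(u)\ge0. \tag{11}
$$

Set $\overline W=UT^{\kappa/2}\exp(C_3\sqrt{L/\delta})$, where $C_3$ is fixed below. The hypothesis on $L$ lets us assume that $L$ is large and that $\ln\overline W\le2L$.

Let $\tau$ be the first $t$ with $W_t>\overline W$, or $T$ if there is none. For $t\le\tau$, we have $\ln W_t\le3L$. By (4) and Lemma 10,
$$
\|\theta_t\|\le\sqrt{6LH_t}\quad(t\le\tau),\qquad \sum_{t\le\tau}\Big(h\zeta^2+\frac hH\Big)\le CL. \tag{12}
$$
The constants here and in Steps 1 and 2 do not depend on $C_3$.

*Step 1: rounds with large wealth.* Call round $t$ *high* if $t\le\tau$ and $W_{t-1}\ge UL\sqrt{H_{t-1}}$. This event is determined by the first $t-1$ rounds. Let $Q=W-\langle\theta,u\rangle$. In a high round, put
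$$
a=-\frac{\langle\theta,u\rangle}W,\qquad b=\frac{h\langle g,u\rangle}W,\qquad\text{so that}\qquad |a|\le\sqrt{6/L},\quad |b|\le\frac h{L\sqrt H}.
$$
For large $L$, both $Q/W$ and $Q'/W'$ lie in $[1/2,2]$, and
$$
\ln\frac{Q'}Q=f(\omega,b),\qquad f(\omega,b)\triangleq\ln\frac{e^\omega+a+b}{1+a}.
$$
At the origin, $f$ vanishes and both partial derivatives equal $1/(1+a)$. On the segment from the origin to $(\omega,b)$, we have
$$
|f_{\omega\omega}|=\frac{e^\omega|a+b|}{(e^\omega+a+b)^2}\le\frac C{\sqrt L},\qquad |f_{\omega b}|\le C,\qquad f_{bb}\le0 .
$$
Taylor's theorem, (10) and $2h-h^2\le\kappa\varphi(h)$ now give
$$
\ln\frac{Q'}Q\le-\frac\xi Q+\Big(1+\frac C{\sqrt L}\Big)\frac{\kappa\varphi(h)}{2H}+Ch\zeta\Big(\frac1H+\frac1{L\sqrt H}+\frac\zeta{\sqrt L}\Big). \tag{13}
$$
By Cauchy–Schwarz, (12) and $\sum h/H^2\le2$, the last term sums to at most $C\sqrt L$ over all high rounds.

*Step 2: a bound on the wealth.* Let $Z_t=\xi_t/Q_{t-1}$ in high rounds and $Z_t=0$ otherwise. By (11) and (12), $\mathbb E_{t-1}Z_t\ge0$ and $\sum_tZ_t^2\le CL$ on every path. Apply (5), with $b_t=1$, to the partial sums of $Z_t-\mathbb E_{t-1}Z_t$. With probability at least $1-\delta/2$,
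$$
-\sum_{j<i\le t}Z_i\le C\sqrt{L/\delta}\qquad\text{for all }j<t\le T .
$$

On this event, fix $t\le\tau$. Let $j\le t$ be the last round that is not high. It exists because round $1$ is not high. We have $W_j\le eUL\sqrt{H_j}$. Summing (13) over rounds $j+1,\dots,t$, if there are any, and using Lemma 10 gives
$$
W_t\le4eUL\sqrt{H_j}\,\Big(\frac{H_t}{H_j}\Big)^{\kappa/2}\exp\big(C\sqrt{L/\delta}\big).
$$
Since $\kappa\ge1$ and $H_t\le2T$, this is at most $\overline W$ for a suitable $C_3$. In particular, $W_\tau\le\overline W$, so $\tau=T$.

*Step 3: a bound on the excess risk.* For $|\omega|\le1$, we have $-W\omega\le W-W'+W\omega^2$. Every round $t\le\tau$ starts with $W\le\overline W$. Summing (10) and using (12) gives, on every path,
$$
\sum_{t\le\tau}\xi_t\le1+\langle\theta_\tau,u\rangle+C\overline W\sum_{t\le\tau}\Big(h\zeta^2+\frac hH\Big)+CU\sum_{t\le\tau}h\zeta\le C\overline WL+CU\sqrt{TL}\le C\overline WL .
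$$
By (11), the nonnegative variable $\mathcal E_\tau$ has mean at most $C\overline WL$. By Markov's inequality, it is at most $2C\overline WL/\delta$ with probability at least $1-\delta/2$. Combine this with Step 2, and absorb the factor $2CL/\delta$ into the exponential. ∎

*Proof of Theorem 4(b).* Choose $h\in(0,1)$ with $k\triangleq(2h-h^2)/\varphi(h)>\kappa-\epsilon$. Let $T$ be large, $n=\lfloor T/2\rfloor$ and $m=\lceil\ln T\rceil$. Run the construction of Section 5 in $\mathbb R^T$ for $n$ rounds, with $\bar h_t=h$.

If it has not stopped, append $\lfloor n/4\rfloor$ rounds that are all cuts, with the same target $h$ and no stopping rule. These are well defined, because $r^2$ starts at no less than $nh/2$ and falls by $h^2$ per round. All remaining losses are zero. As in Appendix A, the vector $\theta_t$ of CODE($\varphi$) coincides with that of the construction.

The origin minimizes every $F_t$. In the first $n$ rounds, this follows from $\ell_t(w)-\ell_t(0)\ge\langle g_t,w\rangle$ and $\mathbb E_{t-1}g_t=0$. In later rounds, it follows from $\ell_t(0)=0$.

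The event of Lemma 6 has probability tending to $1$. On it, uniformly over $m^2\le t\le n$,
$$
\|\theta_t\|^2\ge(2h-h^2-o(1))\,t,\qquad H_t\le1+m+P_t+t\varphi(h)=(\varphi(h)+o(1))\,t .
$$
Hence $\|\theta\|^2/H\ge k-o(1)$ along this part of the trajectory, including inside rounds. Also, $H_{m^2}\le m^2+1$ and $H_n\ge nh$. For every $t\ge n$, identity (4) gives
$$
\ln W_t\ge\frac{k-o(1)}2\,\ln\frac{nh}{m^2+1}=\Big(\frac k2-o(1)\Big)\ln T .
$$
In each appended round,
$$
F_t(w_t)-F_t(0)=h\,\frac{W_{t-1}}{H_{t-1}}\ge T^{k/2-1-o(1)}.
$$
All other terms of $\mathcal E_T$ are nonnegative. Therefore $\mathcal E_T\ge T^{k/2-o(1)}\ge T^{\kappa/2-\epsilon}$ for large $T$. ∎
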